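# Conformal Test Martingales Under Arbitrary Drift: Exact Power and Sharp Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal test martingale (CTM) ranks each new observation among all earlier ones. After a distribution shift, its reference set fills with shifted data, and this contamination is thought to cost both power and speed. We determine how CTMs compare with all valid tests when the data are independent and their law may change arbitrarily at every step.

First, standard CTMs lose no power: against every such drift, their best power equals that of the best anytime-valid test of any kind. This gives a necessary and sufficient condition for consistency. Second, we prove a finite-sample inequality, with no assumptions on the laws, that compares the log-wealth of an explicit CTM with the best e-value. Third, we find the exact worst-case efficiency. If a stream as long as the reference set carries $T^\gamma$ nats of evidence by time $T$, a CTM can always collect the fraction $\gamma$, and sometimes no CTM can collect more. This loss comes from the finite resolution of ranks. Finally, one CTM with no tuning parameters has first-order optimal detection time for every measurable drift profile, and for weak drifts down to the iterated-logarithm scale.

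## 1 Introduction

The inputs of a deployed model may change abruptly, drift slowly, or leave their original distribution and return to it. A monitor should react to all of these while rarely raising a false alarm.

To state the problem, let $Z_1,\dots,Z_n$ be a reference sample and $Z_{n+1},Z_{n+2},\dots$ a test stream, with values in a standard Borel space. The null hypothesis is
$$H_0:\quad Z_1,Z_2,\dots \text{ are i.i.d. from some unknown } P .$$
A *level-$\alpha$ test* is a possibly randomized stopping time $\tau$ with $P^\infty(\tau<\infty)\le\alpha$ for every $P$. A *drift* is any alternative under which the $Z_t$ are independent, with laws $P_t$ satisfying $P_1=\dots=P_n$. Taking $n=1$ allows every sequence of laws.

CTMs (Vovk et al., 2003) are the standard distribution-free tests of $H_0$. They bet on the rank of each observation among its predecessors. Shaer et al. (2026) point out that these predecessors eventually consist mostly of shifted data, a phenomenon they call *test-time contamination*, and they propose freezing the reference set. Like Saha and Ramdas (2024), they note the lack of a general consistency theorem for CTMs. Vovk et al. (2024) ask for general efficiency results. Recent progress concerns a single change between two fixed laws (Bhattacharyya and Ramdas, 2026; Kuang and Xia, 2026).

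The question behind this work is how much a growing reference set really costs, compared with the best valid test. We answer it for arbitrary drifts.

### Preview of the Results and Key Contributions

Let $M_T=\frac1T\sum_{t\le T}P_t$. The largest expected log-evidence that any valid method can have at time $T$ is
$$I_T=\sum_{t\le T}\mathrm{KL}(P_t\|M_T).$$
Thus the optimal method also compares each observation with a mixture of reference and shifted data. The decay of evidence after a shift is a feature of the testing problem itself. What has to be determined is how much of $I_T$ survives the passage to sequential ranks.

1. **Exact power.** Standard CTMs have the same power envelope as all level-$\alpha$ tests. A drift can be detected with probability one at every level if and only if some standard CTM diverges under it (Theorem 3.1, Corollary 3.2).
2. **Finite-sample efficiency.** For every drift, an explicit CTM collects nearly all of $I_T$, apart from a term for very large likelihood ratios and a multiple of $\log(T/n)$ (Theorem 3.3).
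3. **The exact worst case.** If $I_T/\log(T/n)=T^{\gamma+o(1)}$, the worst-case efficiency of the best CTM is $\gamma$ (Theorem 3.5).
4. **Unknown drifts.** The CTMs above are tuned to the alternative. One fixed CTM is first-order optimal for all drift profiles at once, without knowing their shape, time scale or amplitude (Theorem 3.6).

## 2 Background and Related Work

### 2.1 Testing by Betting and the Optimal Benchmark

An *e-value at time $T$* is a nonnegative, possibly randomized function of $Z_1,\dots,Z_T$ with mean at most one under every null law. For a drift, put
$$L_{t,T}=\frac{dP_t}{dM_T},\qquad \Lambda_T=\sum_{t\le T}\log L_{t,T}(Z_t).$$
We use nonnegative versions with $\sum_{t\le T}L_{t,T}=T$ everywhere. Unmarked probabilities and expectations are taken under the alternative, so $I_T=\mathbb E\Lambda_T$.

The next lemma is essentially due to Turner et al. (2024).

**Lemma 2.1.** *The variable $e^{\Lambda_T}$ is an e-value. Every e-value $E$ at time $T$ satisfies $\mathbb E[Ee^{-\Lambda_T}]\le1$, and hence $\mathbb E\log E\le I_T$. Every level-$\alpha$ test satisfies $\mathbb P(\tau\le T,\ \Lambda_T\le a)\le\alpha e^a$ for all real $a$.*

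### 2.2 Conformal Test Martingales

At time $t$, a real-valued score function $s_t$ is applied to all observations so far. It may depend on the multiset $\{Z_1,\dots,Z_t\}$. With independent uniform variables $\xi_t$, the conformal p-value is
$$p_t=\frac{\#\{i\le t:s_t(Z_i)<s_t(Z_t)\}+\xi_t\,\#\{i\le t:s_t(Z_i)=s_t(Z_t)\}}{t}.$$
Under $H_0$, the $p_t$ are i.i.d. uniform on $[0,1]$ (Vovk et al., 2022).

A CTM is a sequence of nonnegative functions $S_t(p_1,\dots,p_t)$ with $S_0=1$ and $\int_0^1S_t\,dp_t=S_{t-1}$. By Ville's inequality, $\tau_\alpha(S)=\inf\{t:S_t\ge1/\alpha\}$ is a level-$\alpha$ test.

When the observations are real, such as the outputs of a fixed scoring model, we write $X_t$ for $Z_t$. We call a CTM *standard* if it ranks the $X_t$ themselves. Results for standard CTMs extend to any standard Borel space through a Borel injection into $\mathbb R$.

### 2.3 Additional Related Work

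The closest work is by Bhattacharyya and Ramdas (2026). For a single change with finite KL divergence, they construct conformal detectors with learned scores and optimal first-order delay. Under false-alarm probability control, their delay is logarithmic in the change time, so the contaminated fraction of the reference set vanishes. They also treat average run length, which we do not. Our results allow the law to change at every step and the reference set to be mostly contaminated.

Vovk et al. (2024) use likelihood-ratio scores and bets derived from the ROC curve, two ideas we adopt. Their efficiency theorem covers a Bernoulli change. Betting with the alternative's law of the p-values is the Bayes–Kelly algorithm, which is optimal among bets on those p-values (Vovk, 2024). We compare CTMs with all valid methods.

For a frozen reference set, Shaer et al. (2026) and Liu et al. (2026) construct conditional CTMs, and Kuang and Xia (2026) construct marginally valid rank martingales. Kuang and Xia also prove a ceiling on power for a single change. Theorem 3.1 shows that their ceiling is tight.

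Hallberg Szabadváry (2026) studies shifts that a fixed score erases. Ramdas (2026) obtains universal log-optimality for two i.i.d. samples. Liang et al. (2021) treat non-stationary post-change data with a known pre-change law.

## 3 Main Results

Proofs are collected in Appendix A.

### 3.1 Power Analysis

Let $\hat F_T$ be the empirical distribution function of $X_1,\dots,X_T$. Let $\beta_\alpha(\mathbf P,\mathbf Q)$ be the power of the level-$\alpha$ Neyman–Pearson test of $\mathbf P$ against $\mathbf Q$, based on the entire infinite sequence.

**Theorem 3.1.** *Let $(X_t)$ have joint law $\mathbf Q$. Suppose that $\|\hat F_T-F_T\|_\infty\to0$ in probability for some deterministic distribution functions $F_T$. Then, for every $\alpha\in(0,1)$,*
$$\sup_{\text{standard CTMs }S}\mathbb P(\tau_\alpha(S)<\infty)\;=\sup_{\text{level-}\alpha\text{ tests }\tau}\mathbb P(\tau<\infty)\;=\;\inf_P\beta_\alpha(P^\infty,\mathbf Q).$$
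*If $\mathbf Q$ is singular to every $P^\infty$, some standard CTM tends to infinity almost surely.*

The hypothesis holds for every drift and every stationary ergodic process. Ties are allowed, and $F_T$ need not converge. The proof shows that the p-values either fall in a set of null probability zero or determine the whole data sequence.

Write $A(P,P')=\int\sqrt{dP\,dP'}$ for the Hellinger affinity.

**Corollary 3.2.** *For every drift, exactly one of the following holds.*

*(a) $\prod_tA(P_t,P)=0$ for every $P$. Then some standard CTM tends to infinity almost surely.*

*(b) $\prod_tA(P_t,P)>0$ for some $P$. Then, for all small $\alpha$, no level-$\alpha$ test has power one.*

### 3.2 Forming an Efficient Test

Theorem 3.1 says nothing about speed. To obtain a fast test, put $L_t=L_{t,t}=dP_t/dM_t$. Choose any nonrandom score $s_t$ of which $L_t$ is a monotone function. The choice $s_t=L_t$ always works. If $L_t$ is monotone in the observation, as for Gaussian laws with increasing means, the standard p-values can be used.

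Let $f_t$ be the marginal density of $p_t$ under the drift, and define the CTM
$$S_T=\prod_{t=n+1}^Tf_t(p_t).\tag{1}$$
For $B\ge1$, let
$$R_T(B)=\sum_{t=n+1}^T\mathbb E\log_+\frac{L_{t,T}(Z_t)}{B}.$$
This is the evidence lost by capping each stream likelihood ratio at $B$.

**Theorem 3.3.** *There is a universal constant $C\le10^5$ such that, for every drift, $T>n$, $B\ge1$ and $\varepsilon\in(0,1)$,*
$$I_T\;\ge\;\mathbb E\log S_T\;\ge\;(1-\varepsilon)I_T-R_T(B)-C\varepsilon^{-4}B\log\frac Tn.\tag{2}$$
*Let $\Delta_T=I_T-\mathbb E\log S_T$. Then $\mathbb E|\log S_T-\Lambda_T|\le\Delta_T+2$. Moreover, for every $x>0$ and every test $\tau'$ of level $\alpha e^{-2x}$,*
$$\mathbb P\big(\tau'\le T<\tau_\alpha(S)\big)\le e^{-x}+\frac{\Delta_T+1}{x}.\tag{3}$$

The martingale does not depend on $T$, $B$, $\varepsilon$ or $\alpha$. Inequality (3) converts growth into detection time. Suppose that $\Delta_T+1\ll x\ll\log(1/\alpha)$. Then a competing test, whose log-level is the same to first order, has vanishing probability of alarming by time $T$ while the CTM has not.

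**Corollary 3.4.** *(a) Suppose that $P_t=P'$ for all $t>n$. Then, with no condition on $P_1$ or $P'$,*
$$\mathbb E\log S_T\ge(1-\varepsilon)I_T-C\varepsilon^{-4}\big(1+\log(T/n)\big).$$
*(b) Along any sequence of problems with $I_T/\log(T/n)\to\infty$ and $\sum_{t\le T}\chi^2(P_t\|M_T)=O(I_T)$, we have $\mathbb E\log S_T/I_T\to1$.*

Here and below, $n$, $T$ and all the laws may vary along a sequence of problems.

### 3.3 The Exact Worst-Case Efficiency

The term $R_T(B)$ reflects a real limitation, and (2) captures its worst case exactly.

**Theorem 3.5.** *Fix $\gamma\in(0,1]$. Consider sequences of problems with $T\to\infty$ and $I_T/\log(T/n)=T^{\gamma+o(1)}$.*

*(a) For every such sequence, the CTM (1) satisfies $\mathbb E\log S_T\ge(\gamma-o(1))I_T$.*

*(b) There is such a sequence, with $T=2n$, for which every CTM satisfies $\mathbb E\log S_T\le(\gamma+o(1))I_T$. This holds uniformly over all scores and betting strategies.*

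In particular, CTMs are fully efficient, with no further assumption, whenever $I_T\ge T^{1-o(1)}$.

The drift in (b) consists of rare anomalies, each of a new type. No anomaly is ever compared with an earlier copy of itself. The loss arises because the most extreme rank has null probability $1/t$, however unusual the observation is.

### 3.4 Learning an Unknown Drift

Let $h$ range over the polynomials in two variables with rational coefficients, and fix positive weights $w_h$ that sum to one. For integers $j,k\ge0$, define the betting densities
$$g^{h,j,k}_t(p)=\frac{\exp\{2^{-j}h(2^{-k}t,p)\}}{\int_0^1\exp\{2^{-j}h(2^{-k}t,p')\}\,dp'}.$$
Using the standard p-values, set
$$S^\circ_T=\sum_{h,j,k}\frac{w_h}{(j+1)(j+2)(k+1)(k+2)}\prod_{t\le T}g^{h,j,k}_t(p_t).$$
This is one fixed standard CTM.

A *profile* is a Markov kernel $P_N(u)$ from times $u>0$ to $\mathbb R$. On the time scale $N$, it generates the drift $P_t=N\int_{(t-1)/N}^{t/N}P_N(u)\,du$. A reference sample corresponds to an initial interval on which the profile is constant. A bar denotes a running average, as in $\bar P(v)=v^{-1}\int_0^vP(u)\,du$. We consider two regimes.

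**(i) Fixed amplitude.** $P_N(u)=P(u)$ is an arbitrary profile. Put $\theta_N=1$ and
$$\mathcal I(v)=\int_0^v\mathrm{KL}\big(P(u)\|\bar P(v)\big)\,du\in[0,\infty].$$

**(ii) Vanishing amplitude.** $dP_N(u)=(1+\theta_Nq_N(u,\cdot))\,dP_0$, where $\theta_N\downarrow0$ and $N\theta_N^2/\log\log N\to\infty$. We assume $q_N\to q$ in $L^2(du\otimes P_0)$ on bounded time intervals. Put
$$\mathcal I(v)=\frac12\int_0^v\|q(u)-\bar q(v)\|^2_{L^2(P_0)}\,du.$$

**Theorem 3.6.** *In both regimes, for every $v>0$,*
$$\frac{\log S^\circ_{\lfloor Nv\rfloor}}{N\theta_N^2}\to\mathcal I(v)\quad\text{in probability.}$$
*Let $\log(1/\alpha_N)=aN\theta_N^2$ with $a>0$. If $\mathcal I(v)>a$, then $\mathbb P(\tau_{\alpha_N}(S^\circ)\le Nv)\to1$. If $\mathcal I(v)<a$, then $\mathbb P(\tau_N\le Nv)\to0$ for every sequence of level-$\alpha_N$ tests $\tau_N$, including tests tuned to the profile.*

## 4 Examples

**Which Gaussian drifts are detectable.** Let $P_t=\mathcal N(\mu_t,1)$. A positive product in Corollary 3.2 forces $P_t\to P$, so $P$ must be $\mathcal N(\mu,1)$ for some $\mu$. The affinities are then $e^{-(\mu_t-\mu)^2/8}$. Hence some standard CTM diverges almost surely exactly when $\sum_t(\mu_t-\mu)^2=\infty$ for every $\mu$.

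**Freezing can lose power.** Let the reference be $\mathcal N(0,1)$, and let $\mu_t=c/\sqrt t$ for $t>n$, with $c>0$ small. The conditional CTM of Shaer et al. (2026) uses a band of half-width $\sqrt{\log(2/\delta)/(2n)}$ around the reference empirical distribution function. Each of its bets has mean at most one under any continuous law in that band.

All the $P_t$ lie within Kolmogorov distance $c/\sqrt n$ of the reference law. The Dvoretzky–Kiefer–Wolfowitz and Ville inequalities therefore bound the probability that this test ever alarms by
$$\alpha+2\exp\Big\{-2\big(\sqrt{\log(2/\delta)/2}-c\big)^2\Big\},$$
which tends to $\alpha+\delta$ as $c\to0$. In contrast, a suitable standard CTM has power one for every $c>0$ and at every level. Run at level $\alpha\delta$, it also has their reference-conditional error guarantee, by Markov's inequality.

**Linear drift.** Let $\mu_t=c_n(t-n)_+$, with $\theta_n=nc_n$ and $N=n$ as in regime (ii). Under the scaling of $\alpha$ in Theorem 3.6, the optimal delay is asymptotically $wn$, where
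$$c_n^2n^3\,\frac{w^3(4+w)}{24(1+w)}=\log\frac1\alpha .$$
The martingale $S^\circ$ attains it without knowing $n$, $c_n$, or that the data are Gaussian.

## 5 Discussion

A growing reference set costs no power against any drift. Under the conditions of Corollary 3.4(b) or Theorem 3.6, it also costs no evidence to first order. When the evidence is polynomially large, the worst-case loss is set by the resolution of ranks.

These results concern the best bets on conformal p-values. They are compatible with the finding of Shaer et al. (2026) that freezing helps one particular bet at moderate sample sizes. Our constant $C$ is too large to guide such comparisons, and $S^\circ$ is an infinite mixture with an asymptotic guarantee. A fast learner with a finite-sample bound like (2) remains open. We also do not know whether the factor $\log(T/n)$ in (2) is necessary when $T\gg n$.

## Appendix A: Proofs

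Write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. We use two standard facts.

**(F1)** If $X_1,\dots,X_t$ are independent and their average law has distribution function $F_t$, then $\mathbb E\|\hat F_t-F_t\|_\infty\le4/\sqrt t$. This follows from symmetrization and Doob's inequality for a simple random walk.

**(F2)** For a distribution function $F$ and an independent uniform $\xi$, let $W_F(X,\xi)=(1-\xi)F(X-)+\xi F(X)$. If $X\sim F$, then $W_F$ is uniform. For any $X$, we have $X=F^{-1}(W_F)$ whenever $W_F\in(0,1)$ is a continuity point of $F^{-1}$.

### A.1 Proof of Lemma 2.1

Under any $P^\infty$, the AM–GM inequality gives
$$\prod_{t\le T}\int L_{t,T}\,dP\le\Big(\frac1T\sum_{t\le T}\int L_{t,T}\,dP\Big)^T=1.$$
The alternative law of $Z_1,\dots,Z_T$ has density $e^{\Lambda_T}$ with respect to the null law $M_T^{\otimes T}$. The remaining claims follow by changing measure and by Jensen's inequality. ∎

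### A.2 Proofs of Theorem 3.1 and Corollary 3.2

Each of the three quantities in the theorem is at most the next. It remains to bound the first from below by the last. Let $\Pi$ be the law of $(p_t)$ under $\mathbf Q$, and let $\mathbf U$ be the i.i.d. uniform law.

**Step 1: recovering the order.** Build a list of indices by inserting $t$ at position $\lceil tp_t\rceil$ at time $t$. By induction, the list is almost surely sorted by the values of $X$, even with ties. Let $r_{t,T}$ be the position of $t$ at time $T$. It is a function of $p_2,\dots,p_T$, and
$$\hat F_T(X_t-)<r_{t,T}/T\le\hat F_T(X_t).\tag{4}$$
The law $\mathbf U$ can be generated by applying the standard p-values to i.i.d. uniform data. Hence, under $\mathbf U$, the limits $U_t=\lim_Tr_{t,T}/T$ exist almost surely and are i.i.d. uniform. This representation of a uniform random order is classical; see, for example, Balister et al. (2015).

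**Step 2: recovering the data.** Choose a deterministic subsequence of times along which $\|\hat F_T-F_T\|_\infty\to0$ almost surely. By Helly's theorem, we may also assume that $F_T^{-1}\to g$ pointwise along it, for a nondecreasing $g:(0,1)\to[-\infty,\infty]$.

Let $\mathcal G$ be the set of p-value sequences for which every $U_t$ exists, lies in $(0,1)$, and is a continuity point of $g$. Then $\mathbf U(\mathcal G)=1$.

Now work under $\mathbf Q$, on the event $\mathcal G$. Fix $t$ and a small $\delta>0$. For large $T$ in the subsequence, (4) gives $F_T(X_t)>U_t-\delta$ and $F_T(X_t-)<U_t+\delta$. Therefore
$$F_T^{-1}(U_t-\delta)\le X_t\le F_T^{-1}(U_t+\delta).$$
Letting $T\to\infty$ and then $\delta\to0$ shows that
$$X_t=g(U_t)\text{ for all }t,\quad\text{almost surely on }\mathcal G.\tag{5}$$

**Step 3: a rejection set.** Fix $\varepsilon\in(0,1)$. Suppose first that $g$ is infinite somewhere, and hence on an interval. Put $\mathcal A=\mathcal G^c\cup\{p\in\mathcal G:\text{all }g(U_t)\text{ are finite}\}$. Then $\mathbf U(\mathcal A)=0$, and $\Pi(\mathcal A)=1$ by (5).

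Otherwise, let $P$ be the law of $g(U)$ for uniform $U$. Let $\psi$ be the level-$\alpha$ Neyman–Pearson test function of $P^\infty$ against $\mathbf Q$, and put
$$\mathcal A=\mathcal G^c\cup\big\{p\in\mathcal G:\ p_1<(1-\varepsilon)\,\psi\big(g(U_1),g(U_2),\dots\big)\big\}.$$
The variable $p_1=\xi_1$ is independent of the data and of the other p-values. So $\mathbf U(\mathcal A)\le(1-\varepsilon)\alpha$, and (5) gives $\Pi(\mathcal A)\ge(1-\varepsilon)\beta_\alpha(P^\infty,\mathbf Q)$.

**Step 4: a martingale.** In both cases $\mathbf U(\mathcal A)<\alpha$. Approximate $\mathcal A$ in the measure $\mathbf U+\Pi$ by a set $\mathcal C$ depending on finitely many coordinates, with $\mathbf U(\mathcal C)\le\alpha$ and $\Pi(\mathcal C)\ge\Pi(\mathcal A)-\varepsilon$. Enlarge $\mathcal C$ so that $\mathbf U(\mathcal C)=\alpha$. The CTM $S_t=\mathbf U(\mathcal C\mid p_1,\dots,p_t)/\alpha$ reaches $1/\alpha$ on $\mathcal C$. Letting $\varepsilon\to0$ proves the equalities.

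Suppose now that $\mathbf Q$ is singular to every $P^\infty$. Then the common value is one for every $\alpha$, so $\Pi\perp\mathbf U$. Under $\Pi$, the vector $(p_1,\dots,p_t)$ has a density $\pi_t\le t!$, and $(\pi_t)$ is a CTM. The likelihood-ratio martingale of a singular measure diverges almost surely under that measure. Hence $\pi_t\to\infty$ almost surely.

For the corollary, (F1) verifies the hypothesis of the theorem. By Kakutani (1948), $\bigotimes_tP_t\perp P^\infty$ if and only if $\prod_tA(P_t,P)=0$. This gives (a). Power one at arbitrarily small levels would imply singularity to every $P^\infty$, which gives (b). ∎

### A.3 The Information in One Rank

Let $\phi(x)=x\log x-x+1$. For $B\ge1$, let $\phi_B=\phi$ on $[0,B]$, and let $\phi_B(x)=x\log B-B+1$ for $x>B$. Then $0\le\phi_B\le\phi$.

**Lemma A.1.** *Let $V_1,\dots,V_t$ be independent, with distribution functions satisfying $\sum_iG_i(v)=tv$ on $[0,1]$. Suppose $V_t$ has a nonincreasing density $\ell$. Let $r$ be the rank of $V_t$, and let $f$ equal $t\,\mathbb P(r=k)$ on $((k-1)/t,k/t]$. Then, for every integer $m>16$ and every $B\ge1$, with $\eta=4/\sqrt m$,*
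$$\int_0^1\phi(f)\ \ge\ \phi(\eta)\int_0^1\phi_B(\ell)-\frac mt\Big(B+\log\frac B\eta\Big).$$

*Proof.* Each $V_i$ has a density bounded by $t$, so there are no ties. Put $D(v)=G_t(v)-v$. This function is concave and nonnegative, and it vanishes at $0$ and $1$. Put $\ell_\eta=\eta+(1-\eta)\ell$. Its distribution function is $G^\eta(v)=v+(1-\eta)D(v)$.

**Step 1: means of order statistics.** For $k\le t-1$, let $Y_{i,k}$ be the $k$th smallest of $\{V_j:j\ne i\}$. Then $V_{(k)}\le Y_{i,k}\le V_{(k+1)}$. The probability that $V_i$ has rank at most $k$ is $\mathbb EG_i(Y_{i,k})$. Hence, for $2\le k\le t$,
$$k-1=\sum_i\mathbb EG_i(Y_{i,k-1})\le\sum_i\mathbb EG_i(V_{(k)})=t\,\mathbb EV_{(k)}.$$
The bound $\mathbb EV_{(k)}\ge(k-1)/t$ is trivial for $k=1$. So for $1\le k\le t-1$ and $b=k/t$,
$$\mathbb P(r\le k)\ge\mathbb EG_t(V_{(k)})\ge b-\frac1t+\mathbb ED(V_{(k)}).\tag{6}$$

**Step 2: fluctuations.** The count $\#\{i:V_i\le v\}$ has mean $tv$ and variance at most $t\min(v,1-v)$. For $x>0$, Chebyshev's inequality gives
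$$\mathbb P(V_{(k)}\le b-x)\le\frac b{tx^2},\qquad\mathbb P(V_{(k)}>b+x)\le\frac{1-b}{tx^2}.$$
By concavity,
$$D(v)\ge D(b)\Big[1-\frac{(b-v)_+}b-\frac{(v-b)_+}{1-b}\Big].$$
Since $\int_0^\infty\min(1,c/x^2)\,dx=2\sqrt c$, we obtain
$$\mathbb ED(V_{(k)})\ge D(b)\Big(1-\frac2{\sqrt k}-\frac2{\sqrt{t-k}}\Big).$$
For $m\le k\le t-m$, the right side is at least $(1-\eta)D(b)$. For $k>t-m$, we use instead $D\ge0$ and $D(b)\le1-b\le(m-1)/t$. Together with (6) and the trivial case $k=t$, this yields
$$\mathbb P(r\le k)\ge G^\eta(k/t)-\frac mt\qquad\text{for }\min(m,t)\le k\le t.\tag{7}$$

**Step 3: comparing level sets.** Fix $y>0$, and let $a$ be the length of $\{\ell_\eta>y\}$. As $\ell_\eta$ is nonincreasing, $\int(\ell_\eta-y)_+=G^\eta(a)-ya$. Take $k=\min\{t,\max(m,\lceil ta\rceil)\}$, so that $a\le k/t\le a+m/t$. By (7),
$$\int(f-y)_+\ge\int_0^{k/t}(f-y)\ge\int(\ell_\eta-y)_+-(1+y)\frac mt.\tag{8}$$

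We now use a truncated form of a standard integral representation of relative entropy (Sason and Verdú, 2016). Direct integration gives
$$\phi_B(x)=\int_0^1(y-x)_+\frac{dy}y+\int_1^B(x-y)_+\frac{dy}y.$$
For a density $g$ on $[0,1]$, put $e_g(y)=\int(g-y)_+-(1-y)_+\ge0$. Then $\int\phi_B(g)=\int_0^Be_g(y)\,dy/y$. Also $e_{\ell_\eta}(y)=0$ for $y\le\eta$. Integrating (8) over $[\eta,B]$ against $dy/y$ therefore gives
$$\int\phi(f)\ge\int\phi_B(\ell_\eta)-\frac mt\Big(B+\log\frac B\eta\Big).$$

**Step 4: from $\ell_\eta$ to $\ell$.** Put $c=1-\eta$. It suffices to prove that $\phi_B(1+c(x-1))\ge\phi(\eta)\phi_B(x)$ for all $x\ge0$.

For $z\in[0,1]$, we have $\phi(1-z)=\mathbb Ez^J$, where $\mathbb P(J=j)=1/(j(j-1))$ for $j\ge2$. Both $c^J$ and $z^J$ are nonincreasing in $J$, so they are nonnegatively correlated. Thus $\phi(1-cz)\ge\phi(1-c)\phi(1-z)$, which settles $x\le1$.

For $z\ge0$, the function $\phi_B'(1+z)=\log\min(1+z,B)$ is concave and vanishes at zero. So $\phi_B'(1+cz)\ge c\,\phi_B'(1+z)$, and integration gives $\phi_B(1+cz)\ge c^2\phi_B(1+z)$. Finally, $c^2\ge\mathbb Ec^J=\phi(\eta)$. ∎

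### A.4 Proofs of Theorem 3.3 and Corollary 3.4

The upper bound in (2) is Lemma 2.1. For the lower bound, set
$$\kappa=\varepsilon/6,\qquad B'=B/\kappa,\qquad m=\lceil3456/\varepsilon^3\rceil,\qquad\eta=4/\sqrt m,\qquad H=\log(T/n).$$
Put $K_t=\int\phi_{B'}(L_t)\,dM_t$. Unlabeled sums run over $n<t\le T$. Note that $\sum1/t\le H$.

**Step 1: one bet.** Fix $t$. Reversing the score replaces $p_t$ by $1-p_t$ in law. We may therefore assume that $L_t$ is nonincreasing in $s_t$.

Let $F$ be the distribution function of $s_t$ under $M_t$. Put $V_i=W_F(s_t(Z_i),\zeta_i)$ for $i\le t$, with fresh independent uniforms $\zeta_i$. By (F2), the average law of the $V_i$ is uniform, and $s_t(Z_i)=F^{-1}(V_i)$ almost surely. It follows that $V_t$ has a nonincreasing density $\ell$, whose distribution under Lebesgue measure is that of $L_t$ under $M_t$.

The $V_i$ order the scores and break ties uniformly. So the density $f$ in Lemma A.1 is $f_t$. Since $\mathbb E\log f_t(p_t)=\int\phi(f_t)$,
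$$\mathbb E\log S_T\ge\phi(\eta)\sum K_t-m\Big(B'+\log\frac{B'}\eta\Big)H.\tag{9}$$

**Step 2: increments of the benchmark.** We have $I_n=0$ and
$$I_t-I_{t-1}=\mathrm{KL}(P_t\|M_t)+(t-1)\mathrm{KL}(M_{t-1}\|M_t).$$
In particular $\sum K_t\le I_T$. Since $dM_{t-1}/dM_t=(t-L_t)/(t-1)$ and $\mathrm{KL}\le\chi^2$, the second term is at most $\int(L_t-1)^2\,dM_t/(t-1)$.

For $0\le x\le t$,
$$(x-1)^2\le(t-1)(x-B')_++(B'-1)x+1.$$
For $x\le B'$ this is immediate. For $x>B'$, write $(x-1)^2=(x-1)(x-B')+(x-1)(B'-1)$. We also have the identity
$$\phi(x)+(x-B')_+=\phi_{B'}(x)+x\log_+(x/B').$$
Integrating both at $x=L_t$ gives
$$I_t-I_{t-1}\le K_t+\mathbb E\log_+\frac{L_t(Z_t)}{B'}+\frac{B'}{t-1}.$$
Hence
$$I_T\le\sum K_t+\sum\mathbb E\log_+\frac{L_t(Z_t)}{B'}+2B'H.\tag{10}$$

**Step 3: from $L_t$ to $L_{t,T}$.** Fix a point $z$. Write $x_t=L_{t,T}(z)$ and $\sigma_t=x_1+\dots+x_t$. Then $L_t=tx_t/\sigma_t$ holds $P_t$-almost everywhere, so
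$$\log_+(L_t/B')\le\log_+(x_t/B)+\log_+(\kappa t/\sigma_t).$$
If $\sigma_t\ge\kappa t$ for all $t\le T$, the last term vanishes. Otherwise, let $t^*$ be the largest $t\le T$ with $\sigma_t<\kappa t$. Omitting terms with $x_t=0$,
$$\sum_{t\le T}x_t\log_+\frac{\kappa t}{\sigma_t}\le\sum_{t\le t^*}x_t\log\frac{\kappa t^*}{\sigma_t}\le\int_0^{\kappa t^*}\log\frac{\kappa t^*}s\,ds=\kappa t^*.$$
By Jensen's inequality,
$$\sum_{t\le T}\phi(x_t)\ge t^*\phi(\sigma_{t^*}/t^*)\ge t^*\phi(1/6)\ge t^*/2.$$
So $\kappa t^*\le2\kappa\sum_{t\le T}\phi(x_t)$. Integrate against $M_T$, using $I_T=\int\sum_{t\le T}\phi(x_t)\,dM_T$. This gives
$$\sum\mathbb E\log_+\frac{L_t(Z_t)}{B'}\le R_T(B)+\frac\varepsilon3I_T.\tag{11}$$

**Step 4: constants.** We have $1-\phi(\eta)=\eta(1+\log(1/\eta))\le3\eta^{2/3}\le\varepsilon/2$. Thus $\phi(\eta)\sum K_t\ge\sum K_t-\varepsilon I_T/2$. Also $\frac12\log m\le6/\varepsilon\le B'$, so $\log(B'/\eta)\le2B'$. Combining (9)–(11),
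$$\mathbb E\log S_T\ge(1-\varepsilon)I_T-R_T(B)-(3m+2)B'H.$$
Since $(3m+2)B'\le10^5\varepsilon^{-4}B$, this proves (2).

**Step 5: the remaining claims.** Let $Y=\Lambda_T-\log S_T$, so $\mathbb EY=\Delta_T$. By Lemma 2.1, $\mathbb EY_-\le\mathbb Ee^{-Y}\le1$. Hence $\mathbb EY_+\le\Delta_T+1$ and $\mathbb E|Y|\le\Delta_T+2$.

Put $a=\log(1/\alpha)+x$. The event in (3) is contained in $\{\tau'\le T,\ \Lambda_T\le a\}\cup\{Y>x\}$. Lemma 2.1 bounds the probability of the first set by $e^{-x}$. Markov's inequality bounds that of the second by $(\Delta_T+1)/x$.

For Corollary 3.4(a), take $B=T/(T-n)$. Then $L_{t,T}\le B$ almost everywhere for $t>n$, so $R_T(B)=0$. Also $BH=H+nH/(T-n)\le H+1$.

For part (b), if $B\ge2$ then $x\log_+(x/B)\le2(x-1)^2/B$. Thus $R_T(B)\le(2/B)\sum\chi^2(P_t\|M_T)$. Divide (2) by $I_T$ and pass to the limit. Then let $B\to\infty$ and $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 3.5

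**(a)** Fix $0<\gamma'<\gamma$, and take $B=T^{\gamma'}$, which exceeds $e$ for large $T$. On $[B,T]$, the ratio $\log(x/B)/(\log x-1)$ is increasing, and $\phi(x)\ge x(\log x-1)$. Since $L_{t,T}\le T$,
$$R_T(B)\le\frac{\log(T/B)}{\log T-1}\,I_T=(1-\gamma'+o(1))I_T.$$
Also $B\log(T/n)=o(I_T)$. Apply (2), and let $\varepsilon\to0$ and $\gamma'\to\gamma$.

**(b)** Let $T=2n$ and $\rho=T^{\gamma-1}$. Let $Z_t=0$ for $t\le n$. For $t>n$, let $Z_t=t$ with probability $\rho$, and $Z_t=0$ otherwise. The nonzero atoms contribute $n\rho\log T$ to $I_T$, and the atom at zero contributes $O(n\rho)$. So
$$I_T=n\rho(\log T+O(1))=T^{\gamma+o(1)}.$$

Consider any CTM. Let $g_t$ be the conditional density of $p_t$ given all earlier observations and p-values. By Gibbs' inequality, the chain rule and convexity,
$$\mathbb E\log S_T\le\mathrm{KL}\big(\mathrm{law}(p_1,\dots,p_T)\,\|\,\mathrm{uniform}\big)\le\sum_{t\le T}\mathbb E\int g_t\log g_t.$$
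For $t\le n$, all scores tie, so $g_t=1$.

For $t>n$, let $A_t<t/2$ be the number of earlier nonzero observations. Write $g_t=a+b$, where $a$ and $b$ are the contributions of the events $Z_t=0$ and $Z_t=t$. All zeros receive the same score, so
$$a\le\frac t{t-A_t}\le1+\frac{2A_t}t\le2.$$
Also $b\le\rho t$ and $\int b=\rho$. Using $(a+b)\log(a+b)\le a\log a+b+b\log(a+b)$, we get
$$\int g_t\log g_t\le\frac{2A_t}t+\rho+\rho\log(2+\rho T).$$
Since $\mathbb E[2A_t/t]\le\rho$,
$$\mathbb E\log S_T\le n\rho\big(2+\log(2+T^\gamma)\big)=(\gamma+o(1))I_T.\qquad∎$$

### A.6 Proof of Theorem 3.6

Put $T=\lfloor Nv\rfloor$ and $\theta=\theta_N$.

**Step 1: choosing a component.** Take $k=\lfloor\log_2N\rfloor$ and $j=\lfloor\log_2(1/\theta)\rfloor$. It suffices to work along subsequences on which $c_N=N2^{-k}$ and $d_N=2^{-j}/\theta$ converge. Call their limits $c,d\in[1,2]$.

Fix $h$. The log-weight of the component $(h,j,k)$ is $-O(\log\log N)=o(N\theta^2)$. Its bet at time $t$ is $g_N(t/N,\cdot)$, where
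$$g_N(u,p)\propto e^{\theta h_N(u,p)},\qquad h_N(u,p)=d_Nh(c_Nu,p).$$
On $[0,v]\times[0,1]$, the function $\log g_N$ is bounded by $O(\theta)$ and is $O(\theta)$-Lipschitz. Moreover, $h_N$ converges uniformly to $h_\infty(u,p)=d\,h(cu,p)$. As $h$ varies, these limits are dense in the continuous functions.

**Step 2: replacing the p-values by independent variables.** Generate $X_t$ by drawing $u_t$ uniformly from $((t-1)/N,t/N]$ and then sampling from $P_N(u_t)$. Let $F^u$ be the distribution function of $\bar P_N(u)$, and put $W_t=W_{F^{u_t}}(X_t,\xi_t)$.

Since $M_t=\bar P_N(t/N)$ and $\|F^{u_t}-F^{t/N}\|_\infty\le1/t$, fact (F1) gives
$$\mathbb E|p_t-W_t|\le4/\sqrt t+1/t.$$
Replacing $(t/N,p_t)$ by $(u_t,W_t)$ therefore changes the component's log-wealth by $O(\theta\sqrt N)$ in $L^1$. The new summands are independent, and their sum has standard deviation $O(\theta\sqrt N)$. Both errors are $o(N\theta^2)$. Writing $W^u=W_{F^u}(X,\xi)$ for $X\sim P_N(u)$, we conclude that
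$$\frac{\log S_T^\circ}{N\theta^2}\ge\frac1{\theta^2}\int_0^v\mathbb E\log g_N(u,W^u)\,du-o_{\mathbb P}(1).\tag{12}$$
We next show that the supremum over $h$ of the limit of the integral term is at least $\mathcal I(v)$.

**Step 3: regime (i).** Let $\nu=du\otimes\mathrm{law}(W^u)$. Since $\log z\le z-1$, the limit is at least
$$\int h_\infty\,d\nu-\iint(e^{h_\infty}-1)\,dp\,du.$$
By the variational formula for relative entropy, the supremum over $h$ is $\int_0^v\mathrm{KL}(\mathrm{law}(W^u)\|\mathrm{uniform})\,du$.

If $W^u$ has an atom, the integrand is infinite. Otherwise, (F2) and data processing show that it is at least $\mathrm{KL}(P(u)\|\bar P(u))$.

Take a finite partition of $\mathbb R$. Let $\pi_i(u)$ be its cell probabilities under $P(u)$, and put $a_i(u)=\int_0^u\pi_i$. Integration gives
$$\int_0^v\sum_i\pi_i(u)\log\frac{a_i(u)}u\,du=\sum_ia_i(v)\log\frac{a_i(v)}v.$$
So, for the laws restricted to the partition, $\int_0^v\mathrm{KL}(P(u)\|\bar P(u))\,du$ and $\int_0^v\mathrm{KL}(P(u)\|\bar P(v))\,du$ are equal. Apply monotone convergence along refining partitions that generate the Borel sets. This yields $\int_0^v\mathrm{KL}(P(u)\|\bar P(u))\,du=\mathcal I(v)$.

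**Step 4: regime (ii).** Center $h_N$ and $h_\infty$ in $p$, which does not change $g_N$. Then, uniformly,
$$\log g_N=\theta h_N-\frac{\theta^2}2\int_0^1h_N^2\,dp+O(\theta^3).$$
Under $\bar P_N(u)$, the variable $W_{F^u}$ is uniform. Hence
$$\mathbb Eh_N(u,W^u)=\theta\iint(q_N-\bar q_N)(u,x)\,h_N\big(u,W_{F^u}(x,\xi)\big)\,d\xi\,dP_0(x).$$
Hardy's inequality gives $\bar q_N\to\bar q$ in $L^2$. For each $u>0$, $F^u$ converges uniformly to the distribution function $F_0$ of $P_0$. By dominated convergence and (F2), the integral term in (12) tends to
$$\int_0^v\!\!\int_0^1\Big[(q-\bar q)\big(u,F_0^{-1}(p)\big)\,h_\infty(u,p)-\tfrac12h_\infty(u,p)^2\Big]\,dp\,du.$$
The first factor is centered in $p$. The centered functions $h_\infty$ are dense among the centered $L^2$ functions. So the supremum over $h$ is $\frac12\int_0^v\|q(u)-\bar q(u)\|^2\,du$.

This equals $\mathcal I(v)$. Indeed, $2\mathcal I(v)=\int_0^v\|q(u)\|^2du-v\|\bar q(v)\|^2$ tends to zero as $v\to0$ and has derivative $\|q(v)-\bar q(v)\|^2$ almost everywhere.

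**Step 5: the converse.** For any law $R$, the minimizing property of $M_T$ and convexity give
$$I_T\le\sum_{t\le T}\mathrm{KL}(P_t\|R)\le N\int_0^v\mathrm{KL}(P_N(u)\|R)\,du.$$
In regime (i), take $R=\bar P(v)$.

In regime (ii), take $dR=(1+\theta r)\,dP_0$ with $r$ bounded and centered. Use $\phi(1+z)\sim z^2/2$ as $z\to0$, the bound $\phi(1+z)\le z^2$, and uniform integrability of $(q_N-r)^2$. They show that the right side, divided by $N\theta^2$, tends to $\frac12\int_0^v\|q(u)-r\|^2\,du$. Now let $r\to\bar q(v)$ in $L^2(P_0)$. In both regimes,
$$\limsup_N\frac{\mathbb E\Lambda_T}{N\theta^2}\le\mathcal I(v).\tag{13}$$

If $\mathcal I(v)=\infty$, Steps 1–4 already give the stated convergence. Suppose it is finite. Lemma 2.1 gives $\log S_T^\circ\le\Lambda_T+O_{\mathbb P}(1)$ and $\mathbb E(\Lambda_T)_-\le1$. By Steps 1–4, the nonnegative variable $(\Lambda_T)_+/(N\theta^2)$ is at least $\mathcal I(v)-o_{\mathbb P}(1)$. By (13), its mean is at most $\mathcal I(v)+o(1)$. It therefore converges to $\mathcal I(v)$ in probability, and so do $\Lambda_T/(N\theta^2)$ and $\log S_T^\circ/(N\theta^2)$.

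The claim for $\mathcal I(v)>a$ follows at once. If $\mathcal I(v)<a$, choose $a'$ strictly between them. By Lemma 2.1, any level-$\alpha_N$ tests satisfy
$$\mathbb P(\tau_N\le T)\le\mathbb P(\Lambda_T>a'N\theta^2)+e^{-(a-a')N\theta^2}\to0.\qquad∎$$
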